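# The State–Probe Trade-off for Incremental Similarity Search over Inverted Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much must an algorithm remember in order to track the large entries of $Ax$ while the bits of $x$ change one at a time? Suppose that $x$ and the $m$ rows of the binary matrix $A$ have at most $k$ ones each, that the columns have at most $c$, and that the threshold is a fixed fraction of $k$ strictly between 0 and 1. The algorithm of Levchenko, Ma, Xiao and Zhang spends $O(kc\lg m)$ time per change. We consider all algorithms that keep $M$ bits between changes and access $A$ by rank and select probes to the columns seen so far. They need $\Omega(c\min\{\sqrt k,\lceil c/M\rceil\})$ amortized probes, even with randomization and even if no row ever reaches the threshold. A deterministic algorithm attains this bound up to a factor polylogarithmic in $ck$, using $O(k\lg(ck))$ further bits and one counter per recently matched row.

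## 1 Introduction

Is a known worm passing through any of the million connections on a busy link? To find out, we might slide a window over each connection and compare its byte fragments with a dictionary of malicious payloads. One inverted index can serve all the connections. However, whatever we remember about a window must be stored a million times.

There are two obvious strategies. We can keep a counter for every payload that shares a fragment with the window, so that a new fragment costs one pass over its inverted list. Or we can keep nothing, and compare each payload on that list with the whole window. For a window of $k$ fragments, the second strategy is $k$ times slower. Keeping counters for half of the payloads recovers only a factor of two.

Levchenko, Ma, Xiao and Zhang [11] store the lists as trees and use them to discard many payloads at once. Their guarantee is essentially that of the second strategy. They point out that a query can be slow even when nothing matches, and they suggest a hybrid with the sampling method of Cohen and Lewis [7]. We determine how much any such hybrid can gain with a given amount of memory.

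### 1.1 Problem Description

Let $A$ be a binary $m\times n$ matrix with at most $k$ ones per row and at most $c$ ones per column. The vector $x$ is initially zero. An *update* flips one bit of $x$, leaving at most $k$ ones. After each update we must report the *result* $\{i \mid A_ix\ge t\}$.

An *index algorithm* learns about $A$ through two kinds of *probes*. A rank probe returns the number of ones among the first $i$ entries of a column. A select probe returns the position of the $s$-th one in a column, if there is one. A column may be probed only after its bit of $x$ has been flipped at least once.

Between updates the algorithm keeps a *state* of $M$ bits. Only probes and state are charged. The log of past updates, a random string, computation, and scratch space within an update are free. (Of the log, our algorithms need only $x$ and the last $k$ updates.)

This class contains the counter method. It contains sampling from a list or from any interval of a list. It also contains the algorithm of [11], since the weight of a node in one of its simple trees is given by two rank probes. That algorithm makes $O(kc\lg m)$ probes per update [11, Lemmas 6 and 7]. The class excludes pre-processing that combines different columns, such as a data-dependent reordering of the rows.

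### 1.2 Results

Fix $\gamma>0$ and assume that $\gamma k\le t\le(1-\gamma)k$. Throughout, constants may depend on $\gamma$, and $k$ and $c$ are at least a sufficiently large constant. For $M\ge1$, put
$$\Phi=c\cdot\min\{\sqrt k,\ \lceil c/M\rceil\}.$$

Theorem 10 shows that every index algorithm, even one with bounded error, needs $\Omega(\Phi)$ amortized probes on a sliding window whose result is always empty. Theorem 7 gives an exact deterministic algorithm with $\Phi\lg^{O(1)}(ck)$ amortized probes. It uses $M+O(k\lg(ck))$ bits, plus a counter for each recently matched row.

On sequences without matches and for $M\ge k\lg(ck)$, the optimal cost is therefore as follows, up to a constant factor in the state and a polylogarithmic factor in the probes.

| State | Amortized probes |
|---|---|
| $M\le c/\sqrt k$ | $c\sqrt k$ |
| $c/\sqrt k\le M\le c$ | $c^2/M$ |
| $M\ge c$ | $c$ |

So the factor $k$ in [11] can be lowered to about $\sqrt k$ without keeping a counter for any unmatched row. Further progress requires about $c/\sqrt k$ bits, and from there on the cost falls in proportion to the memory. Amortization is essential: if $M$ is below a small constant times $c$, some single update needs $\Omega(kc)$ probes (Corollary 11).

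### 1.3 Related Work

A single threshold query on inverted lists can be answered by counting [12] or by merging and skipping [14]. Barbay and Kenyon [4] give instance-dependent bounds in the comparison model, and Kaser and Lemire [10] compare the time and memory of the main methods. These works treat one query at a time. We know of no earlier trade-off for the state carried from one query to the next.

The closest model is the bounded-space dynamic model of Aryanfard, Henzinger, Kuszmaul, Nogler and Vassilevska Williams [1], who study graph connectivity with read-only access to a changing input. They also charge for scratch space and for the log. Beame, Clifford and Machmouchi [5] prove time–space trade-offs for sliding windows when the whole input is available in advance.

Our state also resembles the redundancy of a systematic data structure. Chakraborty, Kamma and Larsen [6] treat Boolean matrix–vector products in that setting. Garg, He, Li, Papakonstantinou and Yang [9] give a general method for problems whose answers have high min-entropy. On our hard inputs every answer is the same, so that method does not apply directly.

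Several ingredients come from earlier work. Drawing candidates from a few lists is standard [14]. Estimating overlaps by sampling is in the spirit of [7], and rebuilding discarded data block by block resembles the compressed stack of Barba et al. [3]. The lower bound uses the disjointness argument of Bar-Yossef, Jayram, Kumar and Sivakumar [2]. It combines this with guessing help bits, as in Nisan, Rudich and Saks [13], and with a product supermartingale, as in Drucker [8].

### 1.4 Organization

Section 2 develops the algorithm, and Section 3 proves the lower bound. Section 4 gives some extensions. Section 5 closes with open problems.

## 2 The Algorithm

The algorithm exploits its own earlier answers. If a row has not matched so far, and its overlap is no greater than at some earlier time, then it does not match now. We first restate the problem in these terms. We then solve it in two ways, one for small $M$ and one for large $M$.

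### 2.1 Notation

A *walk* is a sequence $y(0)=0,y(1),\dots,y(L)$ with increments $a(\tau)=y(\tau)-y(\tau-1)$ in $\{-1,0,1\}$, where $L=2^J\ge2$. It *crosses* at the first step at which it is positive.

In the *crossing problem*, $r$ walks advance together. At step $\tau$ we may read, at unit cost, any increment $a(\sigma)$ with $\sigma\le\tau$ of any walk. We must name the walks that cross at $\tau$. The caller then withdraws those walks and keeps track of them.

For $0\le j\le J$, a *$j$-block* is an interval of steps $(s,s+2^j]$ with $s$ a multiple of $2^j$. Given a walk and the current step $\tau$, let $(s_j,s_j+2^j]$ be the $j$-block containing $\tau$. Define
$$g_j=\max_{s_j\le\sigma\le\tau}y(\sigma),\qquad G_j=\max_{s_{j+1}\le\sigma\le s_j}y(\sigma)\quad(j<J).$$
Thus $g_{j+1}=\max\{G_j,g_j\}$. The value $G_j$ is constant throughout a $j$-block, and $G_j\le y(s_j)+2^j$.

### 2.2 Pre-Processing

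**Lemma 1.** *Suppose that the crossing problem with $r=O(c\lg c)$ and $L<6k$ can be solved with $P$ reads in total and $S$ bits of state. Then some index algorithm makes $O(P/k+c\lg c)$ amortized probes on every sequence of at least $k$ updates. Its state has $S+O(k)$ bits, plus $O(\lg(ck))$ bits for each row in one of the last $k$ results.*

*Proof.* Divide the updates into phases of length $\lfloor t/2\rfloor$. At the start of a phase, call row $i$ *heavy* if $A_ix\ge t/2$. Only heavy rows can match during the phase, and there are at most $2c/\gamma$ of them.

For any set of heavy rows, some column of $x$ contains at least a $\gamma/2$ fraction of the set. Greedy selection therefore finds $O(\lg c)$ columns that cover all heavy rows, using $O(kc\lg c)$ probes. We record the choice in $k$ bits. The $r=O(c\lg c)$ rows in these columns are the *candidates*, and we list them afresh at each update.

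Give candidate $i$ the following walk. It begins with $t-1$ increments of $-1$. Next comes an increment $A_{ij}$ for each column $j$ of $x$ at the start of the phase. After that, an update of bit $j$ contributes $A_{ij}$ if it sets the bit and $-A_{ij}$ if it clears it. There are at most $3k$ steps, and an increment costs at most two probes to read.

After each update the height of the walk is $A_ix-(t-1)$, so the row cannot match before its walk crosses. When the walk crosses, the row belongs to the current result or to the result at the start of the phase. We then store its rank among the candidates and maintain its exact height until the phase ends. □

### 2.3 Answering Queries by Sampling

At step $\tau$, split $(0,\tau-1]$ into blocks of decreasing length according to the binary expansion of $\tau-1$. Call these blocks *pieces*.

For each piece $I$ and each power of two $B<|I|$, we store a multiset of $B$ steps of $I$. This *sample* is shared by all the walks. To estimate the sum of the increments in a suffix of $I$, add up the sampled increments in that suffix and multiply by $|I|/B$. We require that, for every walk and every suffix, the error be at most
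$$|I|\sqrt{\mu/B},\qquad\text{where }\mu=2\ln(4rL^2).$$

Such samples exist. By Hoeffding's inequality, a uniformly random sample violates one requirement with probability at most $2e^{-\mu/2}$, and a piece has at most $rL^2$ requirements. Random samples thus succeed with probability at least $1/2$. When a piece is formed, we read it in every walk and choose samples that work.

The following test is run on each walk at each step.

```
    Algorithm Test(τ):
1     For B = 1, 2, 4, ..., L, do
2         Read a(τ), all pieces of length at most B,
              and the size-B sample of each longer piece,
3         If U_B(σ) ≤ 0 for some σ < τ, then
4             Return "no crossing"
5     end,
6     Return "crossing".
```

Here $U_B(\sigma)$ is $a(\tau)$ plus one term for each piece $I$ that meets $(\sigma,\tau)$. If $|I|\le B$, the term is the exact sum of the increments of $I$ after $\sigma$. Otherwise it is the estimate of that sum plus $|I|\sqrt{\mu/B}$. Hence $U_B(\sigma)\ge y(\tau)-y(\sigma)$.

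**Lemma 2.** *The crossing problem can be solved deterministically with $O(rL^{3/2}J\sqrt{\lg(rL)})$ reads and $O(LJ)$ bits of state.*

*Proof.* A walk that has not yet crossed has $y(\sigma)\le0$ for all $\sigma<\tau$, so line 4 is correct. Line 6 is correct because $U_L(0)=y(\tau)$.

The stored samples contain at most $L$ steps in all. Each block becomes a piece at most once, so choosing the samples costs $O(rLJ)$ reads.

A test that stops at $B$ costs $O(JB)$ reads. It stops at $B=1$ if $a(\tau)\le0$. The crossing itself costs $O(JL)$, once per walk. It remains to count the other steps with $a(\tau)=1$.

Call $\tau$ a *$j$-record* if $y(\tau)>y(\sigma)$ whenever $s_j\le\sigma<\tau$. A remaining step is a $0$-record and is not a $J$-record. So for some $j$ it is a $j$-record and not a $(j+1)$-record, which means that $\Delta=G_j-y(\tau)$ lies between $0$ and $2^j$.

Let $\sigma$ attain $G_j$. No piece straddles $s_{j+1}$, so the pieces meeting $(\sigma,\tau)$ have total length below $2^{j+1}$. Therefore
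$$U_B(\sigma)\le-\Delta+2^{j+2}\sqrt{\mu/B},$$
and $U_B(\sigma)=-\Delta$ once $B\ge2^{j+1}$. The test stops with $B=O(\min\{2^j,4^j\mu/\Delta^2\})$.

Distinct $j$-records in one $j$-block have distinct values of $\Delta$. Their total cost is at most
$$O(J)\sum_{\Delta\ge0}\min\{2^j,\,4^j\mu/\Delta^2\}=O(J2^{3j/2}\sqrt\mu).$$
Summing over the $L/2^j$ blocks, and then over $j$, gives $O(JL^{3/2}\sqrt\mu)$ per walk. □

### 2.4 Answering Queries with Few Counters

The second solution gives each walk a hierarchy of *ceilings* $f_0,\dots,f_J$. We look at a longer part of the past only when a ceiling has to be raised. A raise leaves room in proportion to the walk's recent climb, so raises are infrequent.

We cannot afford to store the ceilings, but $f_j$ can be recomputed from the current $j$-block. Memory is spent only on *flagged* walks, for which one level asks for more room than the next level's own climb justifies.

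Each $j$-block is divided into intervals called *$j$-epochs*, common to all walks and chosen online as described later. Whenever a $(j+1)$-epoch ends, so does the current $j$-epoch. Level $J$ has a single epoch. If the current $j$-epoch begins at step $e+1$, let
$$u_j=\max_{s_j\le\sigma\le e}y(\sigma).$$

Put $\alpha_j=1+j/J$. At the start of a $j$-epoch we set $f_j=u_j$ and clear $\mathit{flag}_j$. Conceptually, each walk then executes the following at every step.

```
    Algorithm Step(τ):
1     d ← y(τ),
2     For j from 0 to J, do
3         If d > f_j, then
4             f_j ← u_j + α_{j+1}(g_j − u_j),
5         If j < J and f_j > u_{j+1} + α_{j+1}(g_{j+1} − u_{j+1}), then
6             Set flag_j,
7         If flag_j is set, then d ← y(τ), else d ← f_j
8     end.
```

We call an execution of line 4 a *raise* at level $j$. Before implementing this process, we need three lemmas about it.

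**Lemma 3.** *On entering iteration $j$,*
$$y(\tau)\le d\le u_j+\alpha_j(g_j-u_j).\tag{1}$$
*Within a $j$-epoch, $f_j$ never decreases, and after lines 3–4 it is at least $d$ and at least $g_j$. A walk has $O(J^2)$ raises at level $j$ per $j$-epoch. Its first raise at level $J$ occurs exactly when it crosses.*

*Proof.* For $j=0$, inequality (1) says that $y(\tau)\le g_0$. Given (1), a raise makes $f_j\ge d$ and so increases $f_j$. Lines 5–7 then give (1) for $j+1$. Since $f_j$ starts at $u_j$ and dominates every height reached in the epoch, $f_j\ge g_j$.

By (1), the integer $D=g_j-u_j$ is positive at a raise. If consecutive raises in an epoch have values $D$ and $D'$, then (1) and line 3 give $\alpha_jD'>\alpha_{j+1}D$. Hence $D'>(1+\frac1{2J})D$. As $D\le L$, there are $O(J^2)$ raises.

Before the crossing we have $u_J=g_J=0$, so $d\le0=f_J$ at level $J$. At the crossing, $d\ge1$. □

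**Lemma 4.** *Let $j<J$, and suppose that a step has no raise at level $j$. Then it does not change $\mathit{flag}_j$. It has a raise at level $j+1$ if and only if $\mathit{flag}_j$ is set and $y(\tau)>f_{j+1}$.*

*Proof.* If the flag was already set, the claim follows from line 7. Suppose it was clear.

At the first step of a $j$-epoch, $f_j=u_j$ is a height attained in $[s_{j+1},\tau)$. It is therefore at most $g_{j+1}$ and, by Lemma 3, at most $f_{j+1}$. Neither a flag nor a raise results.

At a later step, $f_j$ is the value that was passed to level $j+1$ in the preceding step, within the same $(j+1)$-epoch. Neither $f_{j+1}$ nor the right side of line 5 has decreased since then. □

**Lemma 5.** *For a given walk, $\mathit{flag}_j$ goes from clear to set at most $j+1$ times per $j$-block.*

*Proof.* By Lemma 4 this happens only at a raise. So $f_j=g_j+(\alpha-1)(g_j-u_j)$, where $\alpha=\alpha_{j+1}\le2$. The right side of line 5 equals $g_{j+1}+(\alpha-1)(g_{j+1}-u_{j+1})$.

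Suppose that $u_j\ge G_j$. Then $g_{j+1}=g_j$. Also $u_{j+1}\le u_j$, because the $(j+1)$-epoch began no later than the $j$-epoch. The condition on line 5 would then fail.

Hence $u_j<G_j$. Moreover $G_j\le g_{j+1}<f_j\le2g_j-u_j$, so
$$G_j-g_j<\tfrac12(G_j-u_j).$$
In later epochs of the block, $u_j$ is at least the present $g_j$. Thus the integer $G_j-u_j$ is positive whenever the flag becomes set, and it is more than halved before the next such occasion. It is initially at most $2^j$. □

**Lemma 6.** *For $1\le K\le r$, the crossing problem can be solved deterministically with $O(r^2LJ^4/K)$ reads and $O(KJ\lg(rL)+LJ)$ bits of state.*

*Proof.* After step $\tau$, find the largest $j<J$ such that either $2^j$ divides $\tau$ or more than $K$ walks have $\mathit{flag}_j$ set. End the epochs of levels $0,\dots,j$.

The state holds all epoch boundaries. For each $j<J$, it also lists the walks with $\mathit{flag}_j$ set, of which there are at most $K$, each with its difference $f_{j+1}-y(\tau)$. These differences are multiples of $1/J$ of size $O(L)$. This gives the bound on the state.

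To *replay level $j$* for a walk, read its increments since $s_j$ and rerun Step on them as far as line 4 of iteration $j$. This is possible because levels $0,\dots,j$ were all reset at $s_j$, and the process is unchanged when a constant is added to all heights. With at most $2^j$ reads we recover $f_0,\dots,f_j$ relative to $y(\tau)$, the raises at these levels, and the flags below level $j$.

At each step and for each walk, we replay level $0$ and adjust the stored differences by $a(\tau)$. We then consider $j=0,\dots,J-1$ in turn. If level $j$ had a raise, we replay level $j+1$. If it did not, Lemma 4 and the stored list tell us whether level $j+1$ has a raise. This finds every raise, and hence every crossing. Every new flag, and every raise below level $J$, is accompanied by a replay that supplies the difference to be stored.

By Lemma 5, the list at level $i$ overflows at most $rJL/(2^iK)$ times. The number of $j$-epochs is therefore at most
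$$\frac L{2^j}+\sum_{i\ge j}\frac{rJL}{2^iK}\le\frac{3rJL}{2^jK}.$$
Each $j$-epoch contains $O(rJ^2)$ raises at level $j$, and each of these costs at most $2^{j+1}$ reads. Summing over $j$, and adding $rL$ for the replays of level $0$, gives the claim. □

We can now combine the two solutions.

**Theorem 7.** *Let $t\ge\gamma k$ and $M\ge1$. There is an exact deterministic index algorithm that makes $\Phi\lg^{O(1)}(ck)$ amortized probes on every sequence of at least $k$ updates. Its state has $M+O(k\lg(ck))$ bits, plus $O(\lg(ck))$ bits for each row in one of the last $k$ results.*

*Proof.* If $\sqrt k\le\lceil c/M\rceil$, use Lemmas 1 and 2. Otherwise use Lemmas 1 and 6 with
$$K=\min\Big\{r,\ \Big\lceil \frac{M}{CJ\lg(rL)}\Big\rceil\Big\}$$
for a sufficiently large constant $C$. □

## 3 Lower Bound Analysis

Could a better use of the lists or of the state do more? The bad example in [11] has rows that all fall one short of the threshold. Ours lets the rows arrive at that point at different, random times. The algorithm must check the rows that have just arrived, but it cannot find them without reading much of the window.

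### 3.1 The Construction

Let $\kappa=\lfloor\gamma k/4\rfloor$. Let $w$ be an integer with $1\le w\le\sqrt\kappa$, to be chosen later, and put $p=w/\sqrt\kappa$. A *gadget* has $c$ independent *main rows* and $k$ columns. From left to right, a main row consists of the following.

1. **Filler.** There are $t-1-\kappa$ ones.
2. **Hidden entries.** There are $\kappa$ independent uniform bits. One position, chosen uniformly and independently, is *marked*. The mark is not recorded in the matrix. Let $b$ be the marked bit and $z$ the number of unmarked zeros. Write $z=w\zeta+\rho$ with $0\le\rho<w$.
3. **Alignment.** There are $\rho$ ones followed by $w-\rho$ zeros.
4. **Rounds.** Each round $h=0,\dots,\lceil\kappa/w\rceil-1$ has $w+1$ columns, the first of which is its *test column*. With a fresh uniform bit $q$, the entries are
$$\begin{cases}(q,\ 1-q,\ 1,\dots,1)&\text{if }h<\zeta,\\ (q(1-b),\ 0,\dots,0)&\text{if }h=\zeta,\\ (0,\dots,0)&\text{if }h>\zeta.\end{cases}$$
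5. **Padding.** Zeros complete the row. The preceding parts use at most $t+4\kappa\le k$ columns.

Call a main row *live* in round $\zeta$, and let $v$ be its test entry in that round. Its number of ones up to and including this entry is
$$(t-1-\kappa)+(\kappa-1-z+b)+\rho+w\zeta+v=t-2+b+v.\tag{2}$$
It has no later ones. Since $b+v\le1$, it never matches.

Directly below each main row we place a *twin*, which has the complementary hidden entries and zeros elsewhere. A twin has at most $\kappa<t$ ones, and every column has at most $c$. In a hidden column, each pair of rows contains exactly one 1. Consequently, *any probe to a hidden column can be answered by reading at most one hidden entry of a main row.* From now on we regard such probes as reads.

Let $A$ be block diagonal, with any number of independent gadgets as its blocks. Slide a window over the columns: set the bits $1,2,\dots,n$ in order, and clear bit $j-k$ just before setting bit $j>k$. This takes at most $2k$ updates per gadget, and all results are empty.

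Fix an index algorithm with $M$ bits of state. Assume that, on every input and at every update, it decides whether the result is empty with probability at least $2/3$. Consider one gadget, condition on all the others, and consider the update that inserts the test column of round $h$. Define

- $N$, the number of live rows;
- $R$, the number of distinct hidden entries of this gadget read during the update;
- $Z$, the number of live rows whose marked entry is read during the update.

We bound $\mathbb EZ$ from both sides.

### 3.2 The Marked Entries Must Be Read

**Lemma 8.** *There is an absolute constant $\delta>0$ such that $\mathbb EZ\ge\delta\,\mathbb EN-M-1$.*

*Proof.* Condition on all choices in the construction except the pairs $W_i=(b_i,v_i)$ of the live rows. These $N$ pairs are independent. Each equals $10$, $00$ or $01$, with probabilities $\frac12$, $\frac14$ and $\frac14$. We may also set pairs to $11$ and still have a legal input. By (2), the result is then nonempty.

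Let $\omega$ be the algorithm's random string. Let $\Pi$ consist of the state before the update, the answer (empty or not), and the *status* of each live marked entry: unread, read as 0, or read as 1.

For fixed $\omega$, the inputs $(b,v)$ that yield a given $\Pi$ form a combinatorial rectangle. To see this, suppose that $(b,v)$ and $(b',v')$ both yield $\Pi$. The state does not depend on $v$, because the test column could not be probed earlier. Also $b$ and $b'$ agree on all entries read. So the run on $(b',v)$ is the same as the run on $(b,v)$.

We now follow [2]. Generate $W_i$ by first choosing a bit $D_i$. With probability $\frac38$, let $D_i=0$ and $b_i=0$, and let $v_i=1$ with probability $\frac23$. Otherwise let $D_i=1$ and $v_i=0$, and let $b_i=1$ with probability $\frac45$. The $W_i$ are independent given $D$, so
$$H(\Pi\mid\omega)\ge I(W;\Pi,\omega\mid D)\ge\sum_i I(W_i;\Pi,\omega\mid D).\tag{3}$$

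Fix $i$ and the other coordinates of $D$. Let $\pi_{00},\pi_{01},\pi_{10},\pi_{11}$ be the laws of $(\Pi,\omega)$ for the four values of $W_i$. The remaining coordinates of $b$ are now independent of those of $v$, so the rectangle property gives $\pi_{00}\pi_{11}=\pi_{01}\pi_{10}$ pointwise.

Write $\mathrm{TV}$ for total variation distance and $\mathrm{He}$ for Hellinger distance, normalized so that $\mathrm{He}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{He}$. Correctness gives $\mathrm{TV}(\pi_{00},\pi_{11})\ge\frac13$. Hence
$$\mathrm{TV}(\pi_{01},\pi_{10})\ge\mathrm{He}^2(\pi_{01},\pi_{10})=\mathrm{He}^2(\pi_{00},\pi_{11})\ge\tfrac1{18}.$$
So $\pi_{00}$ is at distance at least $\frac1{36}$ from $\pi_{01}$ or from $\pi_{10}$. Apply Pinsker's inequality with $D_i=0$ in the first case and $D_i=1$ in the second. It shows that each term of the sum in (3) is at least an absolute constant $\beta>0$.

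For an upper bound on the entropy, encode each status using probabilities $(1-2\phi,\phi,\phi)$. This gives
$$\beta N\le H(\Pi\mid\omega)\le M+1+N\lg\frac1{1-2\phi}+\mathbb EZ\cdot\lg\frac1\phi .$$
Choose $\phi<\frac12$ with $\lg\frac1{1-2\phi}\le\beta/2$, and put $\delta=\beta/(2\lg\frac1\phi)$. Rearranging and averaging over the conditioning proves the lemma. □

### 3.3 The Marked Entries Are Hard to Find

Call round $h$ *central* if $\kappa/2\le wh\le\kappa/2+\sqrt\kappa$. There are at least $\lfloor1/p\rfloor$ central rounds.

We use two consequences of Stirling's formula. For large $\kappa$, a fair binomial variable with between $\kappa/2$ and $\kappa$ trials takes any given value with probability $O(1/\sqrt\kappa)$. It takes any given value within $5\sqrt\kappa$ of its mean with probability $\Omega(1/\sqrt\kappa)$. In particular, in a central round $\mathbb EN\ge c_0pc$ for an absolute constant $c_0>0$.

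**Lemma 9.** *For every $\varepsilon>0$ there is a $\lambda\ge1$ such that, if $\kappa\ge\lambda$ and $p\le1/\lambda$, then in every central round*
$$\mathbb EZ\le M+\varepsilon pc+\frac{\lambda p}{\kappa}\,\mathbb ER .$$

*Proof.* Call an entry *visible* if it is not hidden and lies no further right than the current test column. We reveal all visible entries for free.

*One row.* Consider a deterministic strategy that sees the visible entries of one main row and adaptively reads its hidden entries. Let $R_1$ and $Z_1$ be the analogues of $R$ and $Z$. We claim that
$$\mathbb E\exp(Z_1-\lambda pR_1/\kappa)\le1+\varepsilon p.\tag{4}$$

Given $z$, $b$ and the visible entries, the hidden entries and the mark are arranged uniformly at random. We may therefore assume that the strategy reads from left to right.

Let $\theta\le\frac18$ be a small constant, and call the first $\kappa_0=\lceil\theta\kappa\rceil$ hidden entries the *prefix*. For large $\kappa$ we have $\kappa_0\le2\theta\kappa$. The prefix is *good* if it does not contain the mark and its number of zeros is within $\sqrt\kappa$ of $\kappa_0/2$.

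The mark lies in the prefix with probability at most $2\theta$, independently of $z$. If it lies outside, Chebyshev's inequality shows that the second condition fails with probability at most $\theta$. Given such a prefix, $z$ is still a shifted binomial with at least $\kappa/2$ trials. Being live confines $z$ to $w$ values. So for an absolute constant $C_1$,
$$\Pr[\text{the row is live and the prefix is not good}]\le C_1\theta p.\tag{5}$$

Now condition on the prefix being good and on its values, and write $\Pr'$ for the resulting law. The visible entries determine $\rho$. The entries in rounds before $h$ have the same distribution for every $\zeta\ge h$, and the current test entry is uniform when $\zeta>h$. By Bayes' rule, the probability that the row is live, given also its visible entries, is at most
$$\frac{2\Pr'[z=wh+\rho]}{\sum_{h<h'\le h+1/p}\Pr'[z=wh'+\rho]}\le C_2\,p,\tag{6}$$
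with $C_2$ absolute. Indeed, the denominator has $\lfloor1/p\rfloor$ terms, and each concerns a value within $5\sqrt\kappa$ of the conditional mean of $z$.

Let $F$ be the event that the prefix is good and the strategy reads all of it. This event is determined by the information conditioned on in (6), and it implies $R_1\ge\theta\kappa$. If $Z_1=1$, then the row is live, and either the prefix is not good or $F$ occurs. By (5) and (6),
$$\mathbb EZ_1\le C_1\theta p+C_2p\Pr[F]\le C_1\theta p+\frac{C_2p}{\theta\kappa}\,\mathbb ER_1 .$$

The quantity $\xi=\lambda pR_1/\kappa$ lies in $[0,1]$, so $e^{Z_1-\xi}\le1-\xi/2+2Z_1$. Choose $\theta\le\varepsilon/(2C_1)$. Then choose $\lambda\ge4C_2/\theta$, large enough that $\kappa\ge\lambda$ justifies the estimates above. This proves (4).

*All rows.* Fix the random string. Run the update from a fixed state, whether or not it is the state that the input would produce. The *view* of a row consists of its visible entries and its hidden entries read so far. Given the history of this run, the rows remain independent, each conditioned only on its own view.

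Let $V_i$ be the largest conditional expectation of $\exp(Z_i-\lambda pR_i/\kappa)$ that a one-row strategy can achieve by continuing from the view of row $i$. Stopping at once is allowed. By definition, reading another entry of row $i$ cannot increase $V_i$ in expectation. Hence $\prod_iV_i$ is a supermartingale.

After the last of the finitely many distinct reads, this product is at least the conditional expectation of $\exp(Z-\lambda pR/\kappa)$. By (4), its initial expectation is at most $(1+\varepsilon p)^c\le e^{\varepsilon pc}$.

On every input, the true run is one of the $2^M$ runs from a fixed state. So for the true run,
$$\mathbb E\exp(Z-\lambda pR/\kappa)\le2^Me^{\varepsilon pc}.$$
The lemma follows from Jensen's inequality. □

### 3.4 The Trade-off

**Theorem 10.** *Let $\gamma k\le t\le(1-\gamma)k$, with $k$ and $c$ sufficiently large. Consider an index algorithm with $M\ge1$ bits of state that, after each update, decides whether the result is empty with probability at least $2/3$. There are matrices and arbitrarily long sliding-window sequences, with all results empty, on which it makes $\Omega(\Phi)$ expected probes per update.*

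*Proof.* Take $\varepsilon=\delta c_0/2$, take $\lambda$ from Lemma 9, and put $\eta=\varepsilon/(12\lambda)$. We may assume that $\kappa\ge4\lambda^2$ and $c\ge1/\eta$.

First let $M\le\eta c$, and choose $w=\lceil6M\sqrt\kappa/(\varepsilon c)\rceil$. Then
$$\frac{6M}{\varepsilon c}\le p\le\frac{6M}{\varepsilon c}+\frac1{\sqrt\kappa}\le\frac1\lambda .$$
In a central round, Lemmas 8 and 9 give
$$\frac{\lambda p}\kappa\,\mathbb ER\ge\varepsilon pc-2M-1\ge\frac{\varepsilon pc}2,$$
and so
$$\mathbb ER\ge\frac{\varepsilon\kappa c}{2\lambda}=\Omega(kc).\tag{7}$$
Each gadget has at least $\lfloor1/p\rfloor=\Omega(\min\{\sqrt k,c/M\})$ central rounds and takes at most $2k$ updates. The expected amortized cost is therefore $\Omega(\Phi)$.

Now let $M>\eta c$, so that $\Phi=O(c)$. Consider the algorithm that reruns the given one from the beginning at every update, using the log and the same random string. It needs no state, so (7) applies to it with $w$ chosen as for $M=1$. Hence, by the first central test of a gadget, the given algorithm has read $\Omega(kc)$ hidden entries of that gadget in expectation. Summing over the gadgets gives $\Omega(c)$ per update.

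In both cases, some fixed matrix has at least the average cost. □

**Corollary 11.** *Under the assumptions of Theorem 10, there is a constant $\eta>0$ such that, if $M\le\eta c$, some update on an input without matches takes $\Omega(kc)$ expected probes.*

*Proof.* This is (7). □

For index algorithms with so little state, the $O(kc\lg m)$ bound of [11] on a single update is thus optimal to within the factor $\lg m$.

## 4 Extensions

Theorem 7 holds for every threshold $1\le t\le k$ if $c$ is replaced by $m$. In Lemma 1, make every row a candidate and use phases of length $k$. More generally, Lemmas 2 and 6 apply to any bank of counters that change by at most one per step and whose past changes can be reread.

If a probe may return $W$ consecutive entries of a column or of its list, it can be simulated by $O(W)$ of ours. The lower bounds then hold after division by $W$.

The algorithms do not depend on computation being free. The lists can be merged with a heap and the candidates handled one at a time. Test needs to evaluate $U_B$ only where its value can change, and a replay takes $O(J)$ operations per increment. Samples can be drawn at random and checked, with at most two attempts expected. With constant-time probes, this gives an always-correct algorithm whose expected amortized running time is also $\Phi\lg^{O(1)}(ck)$.

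## 5 Conclusion

We have determined, up to polylogarithmic factors, how the cost of incremental search by rank and select probes depends on the state. The result covers thresholds that are a fixed fraction of $k$, sequences without matches, and states of at least $k\lg(ck)$ bits. Each recently matched row adds one counter to the upper bound. Sampling, combined with the knowledge that earlier windows did not match, reduces the factor $k$ in [11] to about $\sqrt k$. With fewer than $c/\sqrt k$ bits, no combination of sampling and tree pruning does better. Between $c/\sqrt k$ and $c$ bits, the optimal product of state and amortized probes is about $c^2$.

### 5.1 Future Work

The lower bound does not cover indices that store arbitrary sketches of each column, and it would be interesting to know whether such sketches help. We also leave open the trade-off for thresholds with $t=o(k)$ or $k-t=o(k)$, the case of frequent matches, and the exact logarithmic factors.
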